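# Violation Complexity Characterizes the Learnability of Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern choice predictors are built to violate the independence of irrelevant alternatives (IIA). How much violation can be allowed before learning becomes infeasible? Rosenfeld, Oshiba and Singer conjectured that some notion of violation complexity gives an exact answer.

Here we give such a notion. The violation complexity $k$ of a model is the largest number of unchosen items, in any one choice set, whose individual removal changes the choice. We study learning when the $N$ observed items are hidden, possibly overlapping bundles of products, and we prove a dichotomy that holds for every model. If $k$ is finite, then $\tilde O(N^{2k+2})$ examples suffice, however many products there are. If $k$ is infinite, then $\Omega(2^N/\sqrt N)$ examples are necessary. For every $k\ge1$ the exponent $2k+2$ is attained, even without bundles. Learnability does not imply a compact aggregator: a choice function with $k\le6$ can require $N^{\Omega(\log N)}$ pooled scores.

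## 1 Introduction

A platform that predicts choice must generalize to choice sets it has never shown. Let $\mathcal X$ be a set of $N$ items. A *choice function* $c$ assigns an item $c(s)\in s$ to every nonempty *choice set* $s\subseteq\mathcal X$. Under IIA, $c$ maximizes a fixed ranking and can be learned from $O(N)$ examples [15]. With no assumption, exponentially many examples are needed. Observed behavior violates IIA, so the useful models lie somewhere in between.

Rosenfeld, Oshiba and Singer [23] explore this range with set-dependent aggregation. They track how often a prediction changes when one unchosen item is removed, and find that this *violation capacity* rises together with accuracy. They close with the conjecture that a suitable measure of violation characterizes learnability. We propose the worst-case form of their statistic.

**Definition 1 (Violation complexity).** An item $x\in s\setminus\{c(s)\}$ is **pivotal** in $s$ if $c(s-x)\ne c(s)$. The **violation complexity** $v(c)$ is the largest number of pivotal items in any choice set. A **model** $\mathcal M$ is any collection of choice functions on finite sets, and $v(\mathcal M)=\sup_{c\in\mathcal M}v(c)$.

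No measure of this kind can characterize the learnability of an arbitrary fixed class, since a class with a single member is learnable however irrational that member is. A theory of choice, however, describes the things people evaluate, and these are often not the things a platform records. The log says which agency was clicked, while the user was comparing fares, many of which several agencies sell. We therefore ask whether a model can be learned when items are hidden bundles of products. This question has an exact answer. Our contributions are:

- **A characterization.** Under bundling, a model has polynomial sample complexity if and only if its violation complexity is finite. Otherwise its sample complexity is exponential. No intermediate rate occurs.
- **The optimal exponent.** Learning all choice functions of violation complexity $k\ge1$ takes $\tilde\Theta(N^{2k+2})$ examples, with or without bundles. Allowing one pivotal item per set raises the cost from $N$ to $N^4$.
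- **A limit of aggregation.** Some choice functions with at most six pivotal items per set need context effects of order $\Omega(\log N)$ and pooled aggregators of superpolynomial size.

**Paper organization.** Sec. 1.1 reviews earlier work and Sec. 2 defines bundling. Sec. 3 states our results on estimation error (Sec. 3.1) and approximation error (Sec. 3.2), and Sec. 4 concludes. Proofs are in the appendices.

### 1.1 Related material

Kalai [15] introduced PAC learning of choice functions. Later work treats particular theories, such as majority rule [26] and decision under uncertainty [2]. Ambrus and Rozen [1] count violating choice sets and use the count to bound the number of aggregated utilities. The approximation bounds of [23] build on that result. Other models restrict the order of interactions between items [3, 28, 32]. Choice among composite alternatives goes back to McFadden [19] and Kreps [17], and Liao, Saito and Sandroni [18] study random utility when the composition is unobserved. We know of no earlier criterion for learnability in terms of violations.

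Violation complexity is a one-sided form of Boolean sensitivity. The closest earlier result is that of Gopalan, Nisan, Servedio, Talwar and Wigderson [13]: a Boolean function of sensitivity $K$ is determined by its values on a Hamming ball of radius $2K$. Their majority argument is our Lemma 1, and it gives the upper bound in Theorem 2. It does not give our exponent under bundling, which turns sensitivity into monotone block sensitivity [16]. For that we add a backward analysis in the style of computational geometry [27]. A related dichotomy, between linear and exponential VC dimension, holds for Boolean classes closed under all compositions [5]. Our lower bound for aggregators follows the route to sign-rank of Razborov and Sherstov [22, 30].

## 2 Proposed Model

Let $c$ be a choice function on a finite *catalog* $Y$ of products. Each item $x\in\mathcal X$ *carries* a nonempty bundle $A_x\subseteq Y$, and bundles may overlap. Each product ranks the items that carry it, for example by price. A user facing $s$ sees the products $A_s=\bigcup_{x\in s}A_x$, picks $c(A_s)$, and obtains it from its first-ranked carrier in $s$. Only this carrier, denoted $h(s)$, is recorded.

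**Definition 2 (Bundling).** $\mathcal B_N(\mathcal M)$ is the class of all choice functions $h$ on $N$ items that arise in this way from some $c\in\mathcal M$, some bundles and some rankings.

The learner knows none of these, and the catalog may be arbitrarily large. Singleton bundles give back $c$ itself. If a model is closed under bundling, as rational choice is, our characterization applies to the model directly.

### 2.1 Examples

An aggregator in the sense of [23] combines item scores $f_1,\dots,f_\ell$ into a score $g(x,s)$ and predicts its maximizer. Ties are broken by a fixed order.

**Claim 1.**

1. *$v(c)=0$ if and only if $c$ maximizes a linear order.*
2. *If $g(x,s)$ depends on $s$ only through the minimum and maximum of each $f_i$ on $s$, then its violation complexity is at most $2\ell$.*
3. *The aggregators $g(x,s)=-(f(x)-\operatorname{mean}_s f)^2$ form a model of infinite violation complexity.*

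See Appendix A. Part 2 covers the range-based and extreme-referenced models listed in [23, App. A]. Appendix A also shows why we take the worst case: a predictor can fit arbitrary labels on exponentially many choice sets while having no pivotal item in any of them.

## 3 Theoretical Analysis

Examples $(s,y)$ are drawn i.i.d. from an unknown distribution, and the loss is 0/1. A class $\mathcal H$ *shatters* a family $\mathcal S$ of choice sets if there are labels $y_0(s)\ne y_1(s)$ such that, for every $\mathcal A\subseteq\mathcal S$, some $h\in\mathcal H$ equals $y_1$ on $\mathcal A$ and $y_0$ on $\mathcal S\setminus\mathcal A$. The Natarajan dimension $\dim\mathcal H$ is the largest size of a shattered family. Reaching estimation error $\varepsilon$ with confidence $1-\delta$ takes between
$$\Omega\!\left(\frac{\dim\mathcal H+\log(1/\delta)}{\varepsilon^2}\right)\quad\text{and}\quad O\!\left(\frac{\dim\mathcal H\cdot\log N+\log(1/\delta)}{\varepsilon^2}\right)$$
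examples [29, Thm. 29.3]. It therefore suffices to determine the dimension.

Throughout, $N\ge2$, $K=k+1$, and logarithms are base 2. We write $\mathcal V_k$ for the model of all choice functions with $v(c)\le k$, and $\mathcal V_{k,N}$ for those on $\mathcal X$.

### 3.1 Estimation Error

Our main result applies to every model.

**Theorem 1.** *Let $\mathcal M$ be a model and let $k=v(\mathcal M)$.*

1. *If $k$ is finite, then*
$$\dim\mathcal B_N(\mathcal M)\le 2^{O(K^2)}\,N^{2k+2}(\log N)^{2k+3}.$$
2. *For every $2\le n\le N$, the class $\mathcal B_N(\mathcal M)$ shatters at least $\min\{k/3,\ \tfrac12\binom Nn\}$ choice sets of size $n$. In particular, if $k$ is infinite, then $\dim\mathcal B_N(\mathcal M)=\Omega(2^N/\sqrt N)$.*

When $k$ is infinite, the model can assign labels freely to half of all choice sets of a given size, so a learner must essentially memorize them. The two parts give the characterization.

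**Corollary 1.** *For every model $\mathcal M$, the following are equivalent:*

1. *$v(\mathcal M)$ is finite.*
2. *$\dim\mathcal B_N(\mathcal M)$ is bounded by a polynomial in $N$.*
3. *$\dim\mathcal B_N(\mathcal M)<\frac12\binom N{\lfloor N/2\rfloor}$ for at least one $N\ge4$.*
4. *There is an $r$ such that, for all $N$, members of $\mathcal B_N(\mathcal M)$ that agree on all choice sets of size at most $r$ are equal.*

By Claim 1, aggregators of fixed dimension that pool by minimum and maximum are learnable under bundling. Those that pool by the mean are not, even for $\ell=1$.

The difficulty in Theorem 1 is that bundling does not preserve violation complexity. Removing one item removes many products at once, and Rubinstein's function [24] shows that this can raise $k$ to order $k^2$. The proof instead removes the products of each bundle one at a time, in random order. The resulting function on a grid inherits the bound $k$, so it is determined by its faces of dimension $2k+2$. We then show that an average face has a description of polylogarithmic length.

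The exponent cannot be improved.

**Theorem 2.** *For all $k\ge1$ and $N\ge2k+2$,*
$$\frac1{(2k+3)^3}\binom N{2k+2}\ \le\ \dim\mathcal V_{k,N}\ \le\ \log(2k+2)\sum_{j\le2k+2}\binom Nj .$$

Since $\mathcal V_{k,N}\subseteq\mathcal B_N(\mathcal V_k)$, a hidden catalog of any size costs only logarithmic factors for fixed $k\ge1$. The results extend to other learning settings.

**Corollary 2.** *Fix $k$.*

1. ***Online prediction.** $\log|\mathcal B_N(\mathcal V_k)|=\tilde O(N^{2k+2})$, so this many mistakes suffice against an adversarial sequence of choice sets.*
2. ***Populations.** The choice probabilities of any mixture of functions in $\mathcal B_N(\mathcal V_k)$ can be learned to expected total variation error $\varepsilon$ from $\tilde O(N^{2k+3}/\varepsilon^4)$ examples, under any distribution of choice sets.*
3. ***Features.** Let $\mathcal H$ be a class of choice functions on an arbitrary item space, with violation complexity at most $k$ and dimension $d\ge1$ on choice sets of size at most $2k+2$. Its dimension on choice sets of size at most $n$, for $n\ge2$, is $O(Kd\log(nd))$.*

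### 3.2 Approximation Error

Aggregation can express every choice function [1]. It is natural to hope that a small aggregator suffices when the violation complexity is small. We show that this fails for a broad family of aggregators.

**Definition 3.** A **pooled aggregator** of dimension $\ell$ with $Q$ states has the form
$$g(x,s)=\sum_{i=1}^{\ell}\psi_i\Big(x,\ \bigoplus_{x'\in s}f_i(x')\Big),$$
where $f_i$ takes values in a commutative semigroup with at most $Q$ elements and $\psi_i$ is any real function. It **expresses** $c$ if $c(s)$ is the unique maximizer of $g(\cdot,s)$ on every $s$.

Pooling by minimum and maximum needs $Q\le N^2$. Pooling $b$-bit integer scores by their mean needs $Q\le(N+1)^22^b$. Context effects of order $r$, meaning scores that are polynomials of degree $r$ in the indicator vector of $s$, need $\ell\le(N+1)^r$ and $Q\le r+1$.

**Theorem 3.** *For all large $N$ there is a $c\in\mathcal V_{6,N}$ such that every pooled aggregator expressing $c$ has*
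$$\ell\,Q\ge N^{\Omega(\log N)}.$$
*In particular, $c$ requires context effects of order $\Omega(\log N)$.*

The choice function asks whether the options on offer include a Condorcet winner of a fixed tournament. At most three options are ever pivotal for this question, yet no small group of options certifies a negative answer.

The obstruction is that the pooled scores are processed separately and then added. If the set-dependent weights may be computed by a general circuit, size $N^{O(K)}$ suffices for all of $\mathcal V_{k,N}$ (Appendix B.1).

## 4 Conclusions

Counting the pivotal items in a choice set determines whether a model can be learned under bundling. It also determines the best exponent that holds for all models with that count. Without bundling, a finite count remains sufficient for learnability but is not necessary.

Two questions remain. First, our bounds for random examples are statistical. A platform that selects its choice sets can learn $\mathcal V_{k,N}$ exactly in time $N^{O(K)}$, but we give no polynomial-time algorithm for random examples. Second, our proof shows that bundling keeps the violation complexity below $2^{O(K^2)}$. A polynomial bound would be a one-sided strengthening of Huang's sensitivity theorem [14].

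## Appendix A Examples

**Proof of Claim 1.**

(1) If $v(c)=0$, then $c(s)$ is chosen from every subset of $s$ that contains it. Hence $c$ maximizes the order obtained by repeatedly removing the choice from the remaining items. The converse is immediate.

(2) Fix a minimizer and a maximizer of each $f_i$ in $s$. Removing any other unchosen item leaves all remaining scores unchanged.

(3) Take two items with scores $1$ and $-1$, together with $t$ items of score $3$ and $t$ items of score $-3$. The mean is $0$, and by symmetry we may assume that the tie is broken in favor of $1$. Removing an item of score $3$ moves the mean into $[-1,0)$, so $-1$ is chosen. Thus $t$ items are pivotal. ∎

**Averaging over the data.** A shortened Hamming code [12] gives $\Omega(2^N/N)$ nonempty choice sets with pairwise symmetric differences of size at least $3$. Label each such $s$ by any $y\in s$, and set $c(s)=c(s-x)=y$ for all $x\in s\setminus\{y\}$. These assignments never conflict, and none of the chosen sets has a pivotal item.

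## Appendix B Estimation Error

Call a set function $f$ **$K$-stable** if every set $U$ has at most $K$ elements $p$ with $f(U-p)\ne f(U)$. If $v(c)\le k$ and we put $c(\emptyset)=\bot$, then $c$ is $K$-stable, the extra element being $c(U)$. If $f$ is $K$-stable, then so is $U\mapsto f(U\cup W)$ for any fixed $W$.

### B.1 Lemmas

**Lemma 1 (Majority rule, after [13]).** *Let $G$ be a function on a grid $\prod_x\{0,\dots,n_x\}$. Suppose that every point $t$ has at most $K$ coordinates $x$ with $t_x\ge1$ and $G(t-e_x)\ne G(t)$. Then $G$ is determined by its values at points with at most $2K$ nonzero coordinates.*

*Proof.* Take any $2K+1$ nonzero coordinates of $t$. At least $K+1$ of the corresponding values $G(t-e_x)$ equal $G(t)$, so $G(t)$ is their majority. Induct on $\sum_xt_x$. ∎

Taking all $n_x=1$ shows that $c\in\mathcal V_{k,N}$ is determined by the choice sets of size at most $2K$. As in [13], it can also be evaluated from them in time $N^{O(K)}$. Write $s=\{x_1,\dots,x_n\}$. At stage $j$, maintain $c$ on the sets $\{x_1,\dots,x_j\}\cup R$, where $R\subseteq\{x_{j+1},\dots,x_n\}$ and $|R|\le2K$. A set needed at stage $j+1$ is already known if $|R|<2K$. Otherwise its value is the majority over the $2K+1$ known sets obtained by deleting $x_{j+1}$ or an element of $R$.

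**Lemma 2 (Shrinking the catalog).** *Let $f$ be $K$-stable and let $U_1,\dots,U_m\subseteq Y$. There is a $Z\subseteq Y$ with $|Z|\le Km$ and $f(U_i\cap Z)=f(U_i)$ for all $i$.*

*Proof.* Take an inclusion-minimal $Z$ that satisfies the equalities. For every $p\in Z$, deleting $p$ changes some $f(U_i\cap Z)$. Each $i$ accounts for at most $K$ elements $p$. ∎

For a value $\sigma$, let $[\sigma]$ be the corresponding basis vector in the real vector space spanned by all values. For a function $G$ on a grid, define
$$\Delta(t)=\sum_{I\subseteq\operatorname{supp}t}(-1)^{|I|}\,[G(t-\mathbf 1_I)].$$
Call $t$ a **corner** if $\Delta(t)\ne0$. For an ordered set $A$, let $A[j]$ denote the set of its first $j$ elements. The next lemma is the main step.

**Lemma 3 (Few corners).** *Let $f$ be $K$-stable, and let $A_1,\dots,A_r$ be possibly overlapping sets of size at most $n$. Order them independently and uniformly at random, and put $G(t)=f(A_1[t_1]\cup\dots\cup A_r[t_r])$. The expected number of corners with all $r$ coordinates nonzero is at most*
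$$E_r=\prod_{i=1}^r\big(1+2^iKH\big),\qquad H=1+\ln n .$$

*Proof.* We induct on $r$. For $r=0$ there is one point, and $E_0=1$.

Let $r\ge1$. For $0\le j\le|A_r|$, let $\Delta_j$ be the function $\Delta$ defined from $A_1,\dots,A_{r-1}$ and the $K$-stable function $U\mapsto f(U\cup A_r[j])$. Let $C_j$ be the set of points $u$ with all $r-1$ coordinates nonzero and $\Delta_j(u)\ne0$. Conditioning on the order of $A_r$ and applying the induction hypothesis gives $\mathbb E|C_j|\le E_{r-1}$. For $j\ge1$,
$$\Delta(u,j)=\Delta_j(u)-\Delta_{j-1}(u).$$
Call a corner $(u,j)$ of *type I* if $u\in C_j$. Otherwise it is of *type II*, and then $u\in C_{j-1}\setminus C_j$.

To count type I, fix $j$. Condition on the orders of $A_1,\dots,A_{r-1}$ and on the unordered set $A_r[j]$. This determines $C_j$, while the $j$-th element $p$ of $A_r$ remains uniform in $A_r[j]$. The vector $\Delta_j(u)$ is a signed sum of $2^{r-1}$ terms $[f(W)]$. Passing to $\Delta_{j-1}(u)$ replaces each $W$ by $W$ or $W-p$. By stability, some term changes with probability at most $2^{r-1}K/j$. Summing over $u\in C_j$ and over $j$, the expected number of type I corners is at most $2^{r-1}KHE_{r-1}$.

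To count type II, fix $u$ and let $j$ increase from $0$. The number of times $u$ leaves $C_j$ is at most the number of times it enters, plus one if $u\in C_0$. Every entry is a type I corner. Hence the number of type II corners is at most the number of type I corners plus $|C_0|$.

The expected total is therefore at most $(1+2^rKH)E_{r-1}=E_r$. ∎

**Lemma 4 (Growth).** *On any $m$ choice sets $s_1,\dots,s_m$, the class $\mathcal B_N(\mathcal V_k)$ produces at most $2^{D(m)}$ label vectors, where*
$$D(m)=2^{O(K^2)}N^{2K}\log^{2K+1}(Nm).$$

*Proof.* Let $h$ arise from $c$ and bundles $A_x$. We encode $h(s_1),\dots,h(s_m)$ in a short string.

Apply Lemma 2 to the sets $A_{s_i}$, and replace each $A_x$ by $A_x\cap Z$. This changes neither the products $c(A_{s_i})$ nor their carriers. The bundles now lie in a set of at most $n=Km$ products, and some may be empty.

Order the bundles at random and put
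$$G(t)=c\Big(\bigcup_xA_x[t_x]\Big).$$
Lowering $t_x$ by one either leaves the union unchanged or deletes one product that lies in no other prefix. Different coordinates thus delete different products, and $G$ satisfies the hypothesis of Lemma 1.

Let $\Gamma_j$ be the set of corners with at most $j$ nonzero coordinates. Applying Lemma 3 to each support gives $\mathbb E|\Gamma_j|\le(N+1)^jE_j$. We may therefore fix orders for which
$$|\Gamma_{2K}|+N|\Gamma_K|\le L:=2(N+1)^{2K}E_{2K}.$$

At most $|\Gamma_K|$ products occur as values of $G$. Indeed, take a minimal point $t$ at which a given product occurs. All its lower neighbors have other values, so $t$ has at most $K$ nonzero coordinates. The product has coefficient $1$ in $\Delta(t)$, so $t\in\Gamma_K$.

Name the remaining products by integers up to $n$. The encoding records:

- the sizes $|A_x|$;
- every $t\in\Gamma_{2K}$, together with $G(t)$;
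- for each product that occurs as a value of $G$, the ranked list of its carriers.

A corner takes $O(K\log(Nn))$ bits and a list takes $O(N\log(Nn))$ bits. The total length is $O(LK\log(Nn))$. Since $E_{2K}\le2^{O(K^2)}\log^{2K}(Nm)$, this has the form claimed for $D(m)$.

To decode, visit the points with at most $2K$ nonzero coordinates in order of increasing coordinate sum. If $t$ is listed, then $G(t)$ is given. Otherwise the equation $\Delta(t)=0$ determines $[G(t)]$ from earlier points. Lemma 1 now determines all of $G$. Finally, $c(A_{s_i})=G(t)$ at the point with $t_x=|A_x|$ for $x\in s_i$ and $t_x=0$ elsewhere. The list of carriers of this product gives $h(s_i)$. ∎

### B.2 Proof of Theorem 1

**Part 1.** If $m$ choice sets are shattered, then $m\le D(m)$ by Lemma 4. Using $\log^{2K+1}(Nm)\le(O(K))^{2K+1}\sqrt{Nm}$, we get $m\le2^{O(K^2)}N^{4K+1}$. Hence $\log(Nm)=O(K^2\log N)$. Substituting this into $m\le D(m)$ gives the bound.

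**Part 2.** Let $c\in\mathcal M$ have a set $U$ with $t\ge1$ pivotal products, and put $w=c(U)$. On the pivotal products, draw an arc from $p$ to $c(U-p)$ whenever the latter is pivotal. This graph has no loops and has out-degree at most one, so it is 3-colorable. Hence there is a set $P$ of at least $t/3$ pivotal products such that
$$c(U-p)\notin P\cup\{w\}\qquad\text{for all }p\in P.$$

Split the items into parts $\mathcal X_1,\mathcal X_2$ whose sizes differ by at most one. At least half of all pairs meet both parts, and hence so do at least half of all $n$-sets. Let $\mathcal S$ be a nonempty family of at most $|P|$ such $n$-sets, and assign distinct products $p_s\in P$ to its members. Given $\mathcal A\subseteq\mathcal S$, define bundles inside $U$ as follows:

- $w$ is carried by the items of $\mathcal X_1$;
- for $s\in\mathcal A$, the product $p_s$ is carried by the items outside $s$;
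- every other product of $U$ is carried by all items.

The last group contains $c(U-p)$ for every $p\in P$, so the bundles are nonempty. All products use one ranking of the items, with $\mathcal X_2$ first.

Let $s\in\mathcal S$. Then $A_s$ contains $w$. It also contains $p_{s'}$ for every $s'\ne s$, because $s\not\subseteq s'$. If $s\notin\mathcal A$, then $A_s=U$, and $h(s)$ is the first item of $s\cap\mathcal X_1$. If $s\in\mathcal A$, then $A_s=U-p_s$ and the chosen product is carried by all items, so $h(s)$ is the first item of $s\cap\mathcal X_2$. These two labels differ and do not depend on $\mathcal A$. Thus $\mathcal S$ is shattered. Take $t=k$ if $k$ is finite, and take $t$ arbitrarily large otherwise. ∎

### B.3 Proof of Theorem 2

By Lemma 1, a function in $\mathcal V_{k,N}$ is determined by the choice sets of size at most $2K$, each of which has at most $2K$ possible labels. The upper bound follows from $\dim\mathcal H\le\log|\mathcal H|$.

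For the lower bound, put $\kappa_1=\kappa_3=\lceil K/2\rceil$ and $\kappa_2=\kappa_4=\lfloor K/2\rfloor$. Since $k\ge1$, all four numbers lie between $1$ and $k$. Partition the items into $\mathcal X_1,\dots,\mathcal X_4$, order them part by part, and write $s_i=s\cap\mathcal X_i$. Call $s$ *critical* if $|s_i|=\kappa_i$ for all $i$. Given a family $\mathcal A$ of critical sets, define $c(s)$ by the first rule that applies:

1. If $|s_i|>\kappa_i$ for some $i$, choose the first item of $s_i$ for the least such $i$.
2. If $|s_1|=\kappa_1$, $|s_2|=\kappa_2$ and $s\notin\mathcal A$, choose the first item of $s_1$.
3. Choose the last item of $s$.

We check that $v(c)\le k$.

- Under rule 1, a pivotal item must lie in $s_i$, and there is none unless $|s_i|=\kappa_i+1$. So there are at most $\kappa_i\le k$ pivotal items.
- Under rule 2, deleting an item of $s_3\cup s_4$ gives a noncritical set to which rule 2 still applies. Only the $k$ unchosen items of $s_1\cup s_2$ can be pivotal.
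- Under rule 3 with $s\in\mathcal A$, deleting an item of $s_1\cup s_2$ gives a set to which rule 3 applies, with the same last item. Only the $k$ unchosen items of $s_3\cup s_4$ can be pivotal.
- Under rule 3 with $s\notin\mathcal A$, we have $|s_1|<\kappa_1$ or $|s_2|<\kappa_2$. Rule 3 then applies to all subsets of $s$, so no item is pivotal.

A critical set receives its last item if it lies in $\mathcal A$, and its first item otherwise. Hence the critical sets are shattered.

To count them, place each item in $\mathcal X_i$ independently with probability $\kappa_i/2K$. For a fixed set of size $2K$, the vector $(\kappa_1,\dots,\kappa_4)$ is a most likely count vector [7, Sec. 11.1], and there are at most $(2K+1)^3$ count vectors. Some partition therefore has at least $\binom N{2K}/(2K+1)^3$ critical sets. ∎

### B.4 Proofs of the corollaries

**Corollary 1.** Theorem 1 gives (1)⇒(2)⇒(3)⇒(1), and counting gives (4)⇒(2).

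For (1)⇒(4), we first show that bundling twice is the same as bundling once. Suppose that $h$ arises from $c$ with bundles $A_x$, and that $h'$ arises from $h$ with bundles $A'_{x'}$. Give $x'$ the bundle $\bigcup_{x\in A'_{x'}}A_x$. Let a product $p$ rank its carriers $x'$ according to its first-ranked carrier $x$ in $A'_{x'}$, breaking ties by the ranking of that $x$. Then $h'$ arises directly from $c$.

Consequently, the model $\mathcal M'=\bigcup_N\mathcal B_N(\mathcal M)$ satisfies $\mathcal B_N(\mathcal M')\subseteq\mathcal B_N(\mathcal M)$. For a suitable $N=\Theta(K^2)$, the upper bound of Theorem 1 for $\mathcal M$ is $2^{O(K^2)}$ and is smaller than $\frac12\binom N{\lfloor N/2\rfloor}$. Part 2 of the theorem, applied to $\mathcal M'$, gives $v(\mathcal M')\le2^{O(K^2)}$. Lemma 1 now yields (4) with $r=2v(\mathcal M')+2$. ∎

**Corollary 2.**

(1) Take $r$ from Corollary 1 for $\mathcal M=\mathcal V_k$, and apply Lemma 4 to all choice sets of size at most $r$. There are at most $(N+1)^r$ of them. The halving algorithm [21] gives the mistake bound.

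(2) We sample from the population, as in [6]. Apply Hoeffding's inequality with a union bound over the $3^N$ pairs consisting of a choice set and a subset of it. This shows that some uniform mixture of $q=O(N/\varepsilon^2)$ functions is within $\varepsilon/4$ of the population in total variation on every choice set. There are at most $T=|\mathcal B_N(\mathcal V_k)|^q$ such mixtures $P^i$.

Select among them by minimum distance [8]. Consider the events $\{(s,x):P^i_s(x)>P^j_s(x)\}$. Output the candidate whose predicted frequencies of these events, on the sampled choice sets, have the smallest maximum discrepancy from the observed frequencies. With $O(\varepsilon^{-2}\log T)$ examples, every discrepancy is within $\varepsilon/8$ of its expectation with high probability. The output then has expected discrepancies at most $\varepsilon/2$. It is therefore within $3\varepsilon/4$ of the good candidate, and within $\varepsilon$ of the population.

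(3) The count is analogous to that of [25]. By Lemma 1, the labels of $m$ sets of size at most $n$ are determined by the labels of at most $m(n+1)^{2K}$ sets of size at most $2K$. Natarajan's lemma [29, Lemma 29.4] bounds the number of label vectors by $(4K^2m(n+1)^{2K})^d$. If this is at least $2^m$, then $m=O(Kd\log(nd))$. ∎

## Appendix C Approximation Error

### C.1 Tools

We use three published results.

**Markov's inequality** [4]. A polynomial $\pi$ of degree at most $d$ satisfies $|\pi'|\le(2d^2/M)\max_{[0,M]}|\pi|$ on $[0,M]$.

**Forster's bound** [10, 11]. Let $\Phi$ be a real $a\times b$ matrix with no zero entry. Every matrix with the same signs has rank at least $\sqrt{ab}\,\min_{i,j}|\Phi_{ij}|/\|\Phi\|$, where $\|\cdot\|$ is the spectral norm.

**Pattern matrices** [31, Sec. 4]. For $\varphi:\{0,1\}^q\to\mathbb R$ and an integer $J\ge2$, let $\Phi$ have rows $z\in\{0,1\}^{q\times J}$, columns $(j,w)\in[J]^q\times\{0,1\}^q$, and entries $\varphi\big((z_{u,j_u}\oplus w_u)_{u\le q}\big)$. If $\Phi$ is $a\times b$, then
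$$\|\Phi\|=\sqrt{ab}\,\max_{I\subseteq[q]}|\hat\varphi(I)|\,J^{-|I|/2},\qquad \hat\varphi(I)=2^{-q}\sum_z\varphi(z)(-1)^{\sum_{u\in I}z_u}.$$

### C.2 Condorcet winners and polynomials

Fix $d\ge1$, and put $n=16^d$ and $M=100n^2d^4$. There is a tournament on a set $V$ of $n$ vertices in which every set of at most $d$ vertices is beaten by a common vertex [9]. Indeed, a random tournament fails with probability at most $n^d(1-2^{-d})^{n-d}<1$.

For $T\subseteq V$, let $\tau(T)=1$ if some vertex of $T$ beats all other vertices of $T$, and let $\tau(T)=-1$ otherwise. We need two properties.

**(P1)** *If $|B|\le d$, then $\tau$ takes both signs on supersets of $B$.* Adding a vertex that beats all of $B$ gives $1$, while $\tau(V)=-1$.

**(P2)** *$\tau$ is 3-stable.* If $\tau(T)=1$, only deleting the winner can change the value. Suppose that $\tau(T)=-1$ and $\tau(T-v)=1$. The winner of $T-v$ is beaten in $T$ by $v$ alone, so distinct vertices $v$ give distinct vertices of in-degree one. Any $i$ such vertices span $\binom i2\le i$ arcs, so $i\le3$.

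**Lemma 5.** *Let $P$ be a real polynomial of degree at most $d$ in variables $(t_v)_{v\in V}$. If $\tau(\operatorname{supp}t)P(t)\ge-1$ on $\{0,\dots,M\}^V$, then $|P|\le M^d$ on this grid.*

*Proof.* Write $P=\sum_{|B|\le d}P_B$, where $P_B$ collects the monomials whose set of variables is exactly $B$. Let $\|P_B\|$ be the maximum of $|P_B|$ on $[0,M]^B$. Fix a set $B$ that maximizes $\|P_B\|M^{-|B|/2}$.

Round a maximizer of $|P_B|$ to a point $t^*\in\{1,\dots,M\}^B$, moving each coordinate by at most one. By Markov's inequality,
$$|P_B(t^*)|\ge(1-2d^3/M)\|P_B\|\ge\tfrac34\|P_B\|.$$
For $T\supseteq B$, let $t^T$ equal $t^*$ on $B$, equal $1$ on $T\setminus B$, and equal $0$ elsewhere.

Each $P_{B'}$ vanishes when any of its variables is zero. By Markov's inequality, fixing one of its variables in $[0,1]$ therefore multiplies the bound on its maximum by $2d^2/M$. Applying this to each variable in $B'\setminus B$, and using the choice of $B$, gives
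$$|P_{B'}(t^T)|\le\Big(\frac{2d^2}M\Big)^{|B'\setminus B|}M^{(|B'|-|B|)/2}\|P_B\|\le\eta^{|B\triangle B'|}\|P_B\|,$$
where $\eta=2d^2/\sqrt M=1/(5n)$. The sum of these bounds over $B'\ne B$ is at most $((1+\eta)^n-1)\|P_B\|\le\frac14\|P_B\|$.

Thus, for every $T\supseteq B$, the value $P(t^T)$ has the sign of $P_B(t^*)$ and has magnitude at least $\frac12\|P_B\|$. By (P1), we can choose $T$ so that $\tau(T)$ has the opposite sign. The hypothesis then gives $\|P_B\|\le2$. Hence $\|P_{B'}\|\le2M^{d/2}$ for all $B'$, and $|P|\le2(n+1)^dM^{d/2}\le M^d$. ∎

Let $q=nM$, and index $q$ bits by $V\times[M]$. Define
$$F(z)=\tau\big(\{v:z_{v,i}=1\text{ for some }i\}\big).$$

**Lemma 6.** *There is a $\varphi:\{0,1\}^q\to\mathbb R$ with $\varphi F\ge2^{-q}$ everywhere, $\sum_z|\varphi(z)|\le2M^d$, and $\hat\varphi(I)=0$ for $|I|\le d$.*

*Proof.* Consider the linear program that maximizes $2^{-q}\sum_zF(z)\pi(z)$ over polynomials $\pi$ of degree at most $d$, subject to $F\pi\ge-1$ everywhere. It is feasible, since $\pi=0$ is allowed.

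Average $\pi$ over permutations of the bits within each group $\{v\}\times[M]$. This preserves the constraints and the objective, and it turns $\pi$ into a polynomial of degree at most $d$ in the group sums [20]. By Lemma 5, the optimum is at most $M^d$.

Duality gives a function $\nu\ge0$ with $\sum_z\nu(z)\le M^d$ such that
$$\sum_z\big(\nu(z)+2^{-q}\big)F(z)\pi(z)=0$$
for every $\pi$ of degree at most $d$. Take $\varphi=(\nu+2^{-q})F$. ∎

Let $\Phi$ be the pattern matrix of $\varphi$ with $J=M^4$. Its entries have magnitude at least $2^{-q}$, and $|\hat\varphi|\le2^{-q}\cdot2M^d$. By Forster's bound and the formula for $\|\Phi\|$, every matrix with the signs of $\Phi$ has rank at least
$$\frac{J^{(d+1)/2}}{2M^d}\ge M^d.\tag{1}$$

### C.3 Proof of Theorem 3

The items are two special items $x_+,x_-$, together with a pair $\alpha_{u,j,\beta},\alpha'_{u,j,\beta}$ for every $u\in V\times[M]$, $j\in[J]$ and $\beta\in\{0,1\}$. Call a vertex $v$ *active* in $s$ if $s$ contains both items of some pair with $u\in\{v\}\times[M]$.

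Order the items with $x_+$ first and $x_-$ second. If $s$ contains both special items and $\tau$ equals $-1$ on its set of active vertices, let $c(s)=x_-$. Otherwise let $c(s)$ be the first item of $s$.

We check that $v(c)\le6$. If $s$ lacks a special item, then nothing is pivotal. Otherwise, deleting the unchosen special item leaves the chosen one first. Any other pivotal item must deactivate one of the at most three vertices given by (P2). Each active vertex is deactivated by at most two single deletions.

To a row $z$ and a column $(j,w)$ of $\Phi$, associate the disjoint sets
$$s_z=\{x_+\}\cup\{\alpha_{u,i,z_{u,i}}:u\in V\times[M],\ i\in[J]\},$$
$$s'_{j,w}=\{x_-\}\cup\{\alpha'_{u,j_u,1-w_u}:u\in V\times[M]\}.$$
Their union contains a complete pair with index $u$ exactly when $z_{u,j_u}\oplus w_u=1$. Hence $c$ chooses $x_+$ from the union when the entry of $\Phi$ is positive, and $x_-$ when it is negative.

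Suppose that a pooled aggregator $g$ expresses $c$. The matrix with entries
$$g(x_+,s_z\cup s'_{j,w})-g(x_-,s_z\cup s'_{j,w})$$
has the signs of $\Phi$. Its $i$-th summand depends on the row only through the pooled value of $f_i$ on $s_z$. That summand has at most $Q$ distinct rows, and so has rank at most $Q$. By (1),
$$\ell Q\ge M^d\ge2^{8d^2}.$$

The construction uses $4nM^5+2\le M^6\le2^{90d}$ items. For a given large $N$, take $d=\lfloor(\log N)/90\rfloor$ and append items that belong to no pair. This gives $\ell Q\ge N^{\Omega(\log N)}$. Context effects of order $r$ have $\ell Q\le(r+1)(N+1)^r$, so they require $r=\Omega(\log N)$. ∎
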